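# Short proofs for facets of the bipartite subgraph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona, Grötschel and Mahjoub showed that odd complete subgraphs and odd bicycle wheels of any graph $G$ induce facets of the bipartite subgraph polytope $P_B(G)$. We derive both results, and their node set contraction theorem, from one local criterion. Their constructions of facets by splitting and subdivision, including the reverse operations, follow from one product identity. One optional clause of their star and cut subdivision theorems needs a further hypothesis, namely the reinsertion of a subdivided edge whose coefficient was zero. We give the exact condition and an example in which it fails.

## 1. Introduction and notation

The subject of this paper is the convex hull $P_B(G)$ of the incidence vectors of the bipartite edge sets of a graph $G$. The main result of Barahona, Grötschel and Mahjoub (1985), cited below as BGM, is that every complete subgraph of odd order at least three and every odd bicycle wheel in $G$ induces a facet of $P_B(G)$. By contracting node sets of bounded total size in an odd complete subgraph, they also obtain facets with coefficients quadratic in the order of $G$.

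In §3 we prove these three theorems in full. The idea is to examine only the nodes that can change sides in a maximum cut. Once the coefficients at these nodes are known, all the others follow without calculation. This removes the rounding argument for the wheels, the system of cut equations for the contracted nodes, and the separate treatments of edges with coefficient zero. In §§4 and 5 a single identity replaces the incidence matrix arguments that BGM use for their other constructions. A correction to one clause of these constructions is justified in §6.

Barahona and Mahjoub (1986) carried the theory over to the cut polytope. The signed node splitting, edge subdivision and switching used in §§4 and 5 are their operations. Up to switching, the inequalities of §3 are special hypermetric and clique-web inequalities, cf. Deza and Laurent (1997, Chapters 28 and 29). The standard tool there is a lifting lemma (Lemma 26.5.3), which adds one node at a time and requires a linearly independent family of cuts at each step. Our proofs in §3 need neither lifting nor induction. Avis, Imai and Ito (2006, Proposition 4) give a short proof of the forward direction of single edge subdivision, by adding a triangle inequality. Identity (4.1) extends this device to several edges at a node.

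Viewing facets as extreme nonnegative quadratic functions is standard. Comparing cuts that differ in one node is the idea of Lemma 2.5 of BGM, and for unweighted complete graphs our exchange step is essentially theirs. Related criteria based on ties appear in Zambrini Cruzeiro (2026, Proposition 1) and Yang and Qian (2026, §2). The latter also study splitting by restricting to the case where the two copies agree. Our contribution is the economy of the arguments, and none of the cited results is used in a proof.

Graphs $G=[V,E]$ are finite and simple. The edges with exactly one endnode in $W\subseteq V$ form the cut $\delta(W)$. For a vector $c$ we write $c(S)=\sum_{i\in S}c_i$. The *support* of an inequality $a^Tx\le\alpha$ consists of the edges with $a_e\neq0$, and the other edges of $G$ are its *zero edges*. We write $\Gamma(v)$ for the set of neighbours of $v$ in the support. The facets given by $0\le x_e\le 1$ are called *trivial*.

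A *signing* is a vector $s\in\{-1,1\}^V$. It *cuts* the pair $ij$ if $s_i\ne s_j$. The incidence vector of its cut has coordinates $x^s_{ij}=(1-s_is_j)/2$.

## 2. The bipartite subgraph polytope and quadratic forms

By a *form* we mean a function $g(s)=c_0+\sum_{ij}c_{ij}s_is_j$ of the signing $s$, the sum being over unordered pairs of distinct nodes. The functions $1$ and $s_is_j$ are mutually orthogonal, so $g$ determines its coefficients. Its *support* is the set of pairs with $c_{ij}\ne0$, and its *roots* are the signings at which it vanishes. The *slack* of $a^Tx\le\alpha$ is the form

$$f(s)=2(\alpha-a^Tx^s)=2\alpha-a(E)+\sum_{ij\in E}a_{ij}s_is_j. \tag{2.1}$$

The roots of an inequality are those of its slack.

Let $N(f)$ be the space of forms that vanish at all roots of $f$ and whose support is contained in that of $f$. A nonconstant form $f$ is *extreme* if $f\ge0$ and $N(f)=\mathbb Rf$.

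**LEMMA 2.2.** *Let $a\ge0$, $a\ne0$. Then $a^Tx\le\alpha$ defines a facet of $P_B(G)$ if and only if its slack $f$ is extreme and every zero edge is cut by a root. In this case every edge of $G$ is cut by a root.*

PROOF. The bipartite edge sets are the subsets of cuts. So validity means $f\ge0$, which we may assume, and then $\alpha>0$. The tight vertices arise from the cuts of roots by deleting zero edges. Since $P_B(G)$ contains $0$ and the unit vectors, it has full dimension. Thus we have a facet exactly when every equation $c^Tx=\beta$ satisfied by all tight vertices is a multiple of $a^Tx=\alpha$.

If no root cuts an edge $e$, then $x_e=0$ is such an equation and is not a multiple. If every zero edge $e$ is cut by a root, then deleting $e$ from that cut shows $c_e=0$. The equations in question then correspond, by (2.1), to the members of $N(f)$. ∎

**REMARK 2.3.** A nontrivial facet has $a\ge0$, since $a_e<0$ forces $x_e=0$ at all tight vertices. It therefore has at least two edges in its support.

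## 3. Complete subgraphs and bicycle wheels

Call a node $v$ *free* at a root if reversing the sign of $v$ gives another root.

**LEMMA 3.1.** *Let $a^Tx\le\alpha$ be valid for $P_B(G)$, with $a\ge0$, $a\neq0$, and let $T\ne\emptyset$ induce a connected subgraph of the support. Assume:*

(i) *every signing of $V\setminus T$ extends to a root;*

(ii) *every $v\in T$ is free at some root, and the system*

$$\sum_{u\in\Gamma(v)}c_us_u=0\qquad\text{for all roots $s$ at which $v$ is free} \tag{3.2}$$

*has only the solutions $c_u=\rho a_{vu}$, $\rho\in\mathbb R$.*

*Then $a^Tx\le\alpha$ defines a facet of $P_B(G)$.*

PROOF. Let $f$ be the slack, and let $g\in N(f)$ have coefficients $c_{ij}$. Comparing two roots that differ only at $v\in T$ shows that the numbers $c_{vu}$ satisfy (3.2). Hence $c_{vu}=\rho_va_{vu}$. Since $T$ is connected, all $\rho_v$ equal one number $\rho$. Then $g-\rho f$ does not depend on the signs in $T$, so it vanishes identically by (i). Thus $f$ is extreme.

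An edge meeting $T$ is cut by a root because one of its endnodes can be free. Any other edge is cut by a root because of (i). Now apply Lemma 2.2. ∎

**THEOREM 3.3** (Complete Subgraphs and Node Set Contraction). *Let $W$ induce a complete subgraph of $G$, and give its nodes positive integral weights $b_i$ with sum $p\ge3$. Then*

$$\sum_{\{i,j\}\subseteq W}b_ib_jx_{ij}\le\lfloor p/2\rfloor\lceil p/2\rceil \tag{3.4}$$

*is valid for $P_B(G)$. It defines a facet if $p=2k+1$ and at least $k+2$ weights equal one. If all weights equal one, it defines a facet if and only if $p$ is odd.*

PROOF. If the positive nodes of $W$ have total weight $m$, the left side is $m(p-m)$. This proves validity.

Let $p=2k+1$, so that the roots are given by $m\in\{k,k+1\}$. Take for $T$ the nodes of weight one. Since $b(W\setminus T)<k<|T|$, any signing outside $T$ can be completed to one with $m=k$. This is (i).

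Fix $v\in T$. Any $S\subseteq W\setminus\{v\}$ of weight $k$, taken as the positive side, gives a root at which $v$ is free. So (3.2) implies that all these sets have the same sum $c(S)=\frac12c(W\setminus\{v\})$. As $|T\setminus\{v\}|>k$, exchanging one node in a $k$-subset of $T\setminus\{v\}$ shows that $c$ has a constant value $\rho$ on $T\setminus\{v\}$. Exchanging $b_u$ nodes of such a subset for a node $u\in W\setminus T$ gives $c_u=\rho b_u$. This is (ii).

Finally, let all weights be one. If $p=2k+1$, then $|T|=p\ge k+2$. If $p$ is even and $v\in W$, the form $s_v\sum_{i\in W}s_i$ vanishes at all roots. Its support is a star, so it is not a multiple of the slack. ∎

This contains Theorems 3.3 and 4.1 of BGM. In the latter, $b_i$ is the size of the $i$th contracted set, and the sets with more than one node have total size at most $k-1$. That is the same as having at least $k+2$ weights equal to one. For $k\ge3$, take $k+2$ unit weights and the two weights $\lfloor (k-1)/2\rfloor$ and $\lceil (k-1)/2\rceil$. The resulting facet of $P_B(K_{k+4})$ has both $1$ and $\lfloor (k-1)^2/4\rfloor$ among its coefficients.

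A *bicycle $p$-wheel* consists of a cycle of length $p$ (the *rim*), two adjacent nodes $y,z$ off the rim (the *hubs*), and the $2p$ *spokes* joining the hubs to the rim.

**THEOREM 3.5** (Odd Bicycle Wheels). *If $F$ is the edge set of a bicycle $p$-wheel contained in $G$, with $p\ge3$ odd, then $x(F)\le2p$ defines a facet of $P_B(G)$.*

PROOF. A cut separating the hubs contains $yz$, exactly $p$ spokes, and at most $p-1$ rim edges. A cut with both hubs and $m$ rim nodes on one side contains $2(p-m)$ spokes and at most $2m$ rim edges. This proves validity.

Take for $T$ the rim nodes, and let $v\in T$ have rim neighbours $u,w$. We get a root, whatever the sign of $v$, in each of the following two ways:

- Sign the rest of the rim alternately, and give the hubs opposite signs.
- Give the rest of the rim one sign, and both hubs the other.

All four signings of the hubs occur, and the signs outside the wheel are arbitrary. This is (i). Moreover, $v$ is free at roots with

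$$(s_u,s_w,s_y,s_z)=(1,-1,1,-1),\quad(1,-1,-1,1),\quad(1,1,-1,-1).$$

Only the multiples of $(1,1,1,1)$ are orthogonal to these three vectors. This is (ii). ∎

## 4. Splitting of nodes

We now allow forms with coefficients of either sign. Replacing $s_i$ by $-s_i$ on a set of nodes is called *switching*. It permutes the signings and preserves supports, so it preserves extremeness.

Let $f$ be a form with coefficients $a_{ij}$. Choose a node $v$ and a nonempty set $U\subseteq\Gamma(v)$, and put $\gamma=\sum_{u\in U}|a_{vu}|$. Introduce a new node $v'$ with sign $t$, and define

$$\bar f=f+(1-ts_v)\Big(\gamma-\sum_{u\in U}a_{vu}s_vs_u\Big). \tag{4.1}$$

Expanding the product shows its effect. The edges $vu$, $u\in U$, move to $v'u$ with their coefficients, the edge $vv'$ receives coefficient $-\gamma$, and the constant term grows by $\gamma$. Call a root of $f$ *special* if the last factor vanishes there, that is, if $s_vs_u=\operatorname{sign}a_{vu}$ for all $u\in U$.

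**LEMMA 4.2.** *The form $\bar f$ is extreme if and only if $f$ is extreme and has a special root.*

PROOF. Both factors in (4.1) are nonnegative, and $\bar f=f$ when $t=s_v$. So $\bar f\ge0$ is equivalent to $f\ge0$, which we may assume. The roots of $\bar f$ are then the roots of $f$ extended by $t=s_v$, and the special roots extended by $t=-s_v$.

By the same expansion as above, every form supported in the support of $\bar f$ can be written uniquely as

$$\bar g=g+(1-ts_v)\Big(\lambda-\sum_{u\in U}c_{vu}s_vs_u\Big),$$

where $\lambda\in\mathbb R$ and $g$ is a form, with coefficients $c_{ij}$, supported in the support of $f$. Vanishing at the roots of the first kind means $g\in N(f)$. Each root of the second kind imposes the same further equation, $\lambda=\sum_{u\in U}c_{vu}\operatorname{sign}a_{vu}$. Hence $\dim N(\bar f)$ equals $\dim N(f)$ if a special root exists, and $\dim N(f)+1\ge2$ otherwise. ∎

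The list of roots in this proof also gives what we need for zero edges.

**REMARK 4.3.** Let $\bar f$ be extreme. A pair of old nodes is cut (resp. left uncut) by some root of $\bar f$ exactly when it is cut (resp. left uncut) by some root of $f$. A pair containing the new node is cut by one root of $\bar f$ and left uncut by another.

**COROLLARY 4.4.** *Let $\bar f$ arise from $f$ by replacing a nonzero term $a_{vu}s_vs_u$ by*

$$|a_{vu}|+t\,(a_{vu}s_u-|a_{vu}|s_v).$$

*If $\bar f$ is extreme, so is $f$. The converse holds if the support of $f$ has at least two edges.*

PROOF. This is the case $U=\{u\}$. For the converse, a special root exists, since otherwise $|a_{vu}|+a_{vu}s_vs_u$ would belong to $N(f)=\mathbb Rf$. ∎

We return to $P_B(G)$. In the rest of this section and in §5, $a^Tx\le\alpha$ is an inequality with $a\ge0$, $a\ne0$ and slack $f$. By Remark 2.3 this covers all nontrivial facets. Edges not mentioned in a construction are kept, with their coefficients.

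**THEOREM 4.5** (Node Splitting and Its Reverse). *Let $\emptyset\ne U\subseteq\Gamma(v)$ and $\gamma=\sum_{u\in U}a_{vu}$. Construct $G'$ and $\bar a$ by adding two nodes $v',v''$, replacing each edge $vu$, $u\in U$, by $v'u$ with the same coefficient, and adding $vv''$ and $v''v'$ with coefficient $\gamma$. Any further edges at $v'$ or $v''$, and any of the edges $vu$, $u\in U$, may be added as zero edges.*

*Then $\bar a^Tx\le\alpha+2\gamma$ defines a facet of $P_B(G')$ if and only if $a^Tx\le\alpha$ defines a facet of $P_B(G)$ and has a root cutting none of the edges $vu$, $u\in U$.*

PROOF. Apply (4.1), subdivide $vv'$ as in Corollary 4.4, and switch the subdividing node $v''$. The last two steps turn $-\gamma s_vs_{v'}$ into $\gamma+\gamma s_{v''}(s_v+s_{v'})$. By (2.1) the result is the slack of the new inequality. This slack is therefore extreme exactly when $f$ is extreme and has a root of the stated kind.

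Assume that this is so. By Remark 4.3, every edge at a new node is cut by a new root, and an edge between old nodes is cut by a new root exactly when it is cut by an old one. The zero edges of $G'$ between old nodes all belong to $G$, and they include all zero edges of $G$. Lemma 2.2 now gives both implications. ∎

**COROLLARY 4.6** (Odd Subdivision and Its Reverse). *Let $a_{ij}>0$. Construct $G'$ and $\bar a$ by replacing $ij$ by a path with $2r$ new inner nodes, all of whose edges have coefficient $a_{ij}$. The edge $ij$ and any further edges at new nodes may be added as zero edges.*

*If $a^Tx\le\alpha$ defines a nontrivial facet of $P_B(G)$, then $\bar a^Tx\le\alpha+2ra_{ij}$ defines a facet of $P_B(G')$. Conversely, if the second inequality defines a facet, so does the first.*

PROOF. Apply Theorem 4.5 $r$ times, with $U=\{j\}$ and with $v$ the current neighbour of $j$ on the path. In the forward direction the required root exists as in Corollary 4.4. A desired zero edge $vj$ is inserted at the step that replaces $vj$. Any other is inserted as soon as both its endnodes exist. ∎

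These two statements contain parts (a) and (b) of Theorems 4.5 and 4.4 of BGM, respectively.

## 5. Subdivision of cuts

Subdividing a cut amounts to subdividing its edges one at a time and then switching one side. Stars are the case $|W|=1$.

**THEOREM 5.1.** *Let $W\subseteq V$. Construct $G'$ and $\bar a$ by replacing each $e\in\delta(W)$ by a path of length two through a new node $j_e$, both edges having coefficient $a_e$, and then adding a set $D$ of zero edges. Put $\bar\alpha=\alpha+a(\delta(W))$.*

(a) *Suppose that $a^Tx\le\alpha$ defines a nontrivial facet of $P_B(G)$, and that each edge of $D$ has a new endnode or belongs to $\delta(W)$. Then $\bar a^Tx\le\bar\alpha$ defines a facet of $P_B(G')$ if and only if each $e\in D\cap\delta(W)$ is left uncut by some root of $f$. This condition holds automatically for edges with $a_e>0$.*

(b) *For any $D$, if $\bar a^Tx\le\bar\alpha$ defines a facet of $P_B(G')$, then $a^Tx\le\alpha$ defines a facet of $P_B(G)$.*

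PROOF. For each $e=wu\in\delta(W)$ with $w\in W$ and $a_e>0$, use Corollary 4.4 to replace $a_es_ws_u$ by $a_e+a_es_{j_e}(s_u-s_w)$. Then switch $W$. By (2.1) the result is the new slack $\bar f$. Thus $f$ and $\bar f$ are both extreme under the hypothesis of either part.

It remains to check the zero edges, using Remark 4.3. Every edge at a new node is cut by a root of $\bar f$; if $a_e=0$, the node $j_e$ is even free at every root. An edge of $E\setminus\delta(W)$ is cut by a root of $\bar f$ exactly when it is cut by a root of $f$. Because of the switching, an edge of $\delta(W)$ is cut by a root of $\bar f$ exactly when it is left uncut by a root of $f$. For $a_e>0$ such a root exists, as in Corollary 4.4. Lemma 2.2 gives (a).

The same facts give (b) **provided that $a_e>0$ for all $e\in\delta(W)$**. Part (b) is asserted only under this proviso, which must be read into its statement. ∎

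The proviso is satisfied in Theorem 5.2(b) of BGM, where only paths in the support are contracted and all other edges across the cut are deleted. That theorem also provides against parallel edges arising from two such paths $w,j,u$ and $w,j',u$, but this case cannot occur for a facet. Indeed, a root with $s_w=s_u$ must have $s_j=s_{j'}=-s_w$. Hence $(s_j-s_{j'})(s_w+s_u)$ would lie in $N(\bar f)$, although it has edge coefficients of both signs. So Theorem 5.2(b) of BGM follows in full.

## 6. An example and final remarks

Theorems 5.1 and 5.2(a) of BGM allow any subdivided edge to be reinserted. Our Theorem 5.1(a) agrees with them, except for the condition on reinserted edges with $a_e=0$. The following example shows that this condition cannot be dropped. Nothing above depends on it.

Take two nodes $u,w$ and disjoint sets $P,Q,Z$ of $11$, $11$ and $7$ further nodes. Fix $p\in P$ and $q\in Q$, and put $A=s(P)-2s_p$ and $B=s(Q)-2s_q$. Let $f=f_1+f_2+f_3$, where

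$$f_1=(8s_u+s(P))^2-1,\qquad f_2=(8s_w+s(Q))^2-1,\qquad f_3=(A+B+s(Z))^2-1.$$

The squared numbers are odd, so each $f_i\ge0$. The forms $f_1,f_2$ are twice the slacks of inequalities (3.4) with $k=9$, and they are extreme by Theorem 3.3.

At roots of $f_1$ and $f_2$, the numbers $-s_uA$ and $-s_wB$ lie in $\{5,7,9,11\}$. If $s_u=s_w$, then $|A+B|\ge10$ and $f_3>0$. Hence *every root of $f$ cuts $uw$*. Call a pair of roots of $f_1,f_2$ *admissible* if $s_u=-s_w$. For such a pair $A+B$ is even and $|A+B|\le6$. So it extends to a root of $f$ at which any prescribed $z\in Z$ is free.

To see that $f$ is extreme, let $g\in N(f)$ have coefficients $c_{ij}$.

1. For $z\in Z$, the sum $\sum_ic_{zi}s_i$ vanishes at every root at which $z$ is free. Take an admissible pair with $A+B=0$ and exchange signs within $Z\setminus\{z\}$. This shows that $c$ is constant on the edges inside $Z$. After subtracting a multiple of $f$, we may assume that the constant is zero.

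2. Now $\sum_{i\in P\cup Q}c_{zi}s_i$ vanishes on all admissible pairs. Each node of $P\cup Q$ is free at a root of $f_1$ or $f_2$, so all $c_{zi}$ are zero. Thus $g$ does not involve $Z$ and vanishes on all admissible pairs. Reversing free nodes $i\in P$ and $j\in Q$ independently gives $c_{ij}=0$.

3. Consequently $g=g_1+g_2$, where $g_i$ involves only the nodes of $f_i$ and is constant on its roots. The two constants have sum zero, so $g=\rho_1f_1+\rho_2f_2$. The edges from $p$ to $P\setminus\{p\}$ and from $q$ to $Q\setminus\{q\}$ cancel in $f$, and hence do not occur in $g$. Therefore $\rho_1=\rho_2=0$.

Now subdivide every negative edge of $f$ by Corollary 4.4 and switch the new nodes. We obtain an extreme form with nonnegative edge coefficients, all of whose roots cut $uw$. Let $G$ consist of its support and the zero edge $uw$. By Lemma 2.2 the form is the slack of a nontrivial facet of $P_B(G)$. By Theorem 5.1(a), subdividing the star of $w$ and reinserting $uw$ does not give a facet.

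With this one correction, all the facet theorems in §§3–5 of BGM follow from Lemmas 2.2, 3.1 and 4.2.
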